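# On the Stability of Random Matrix Products with Eligibility Traces: The Critical Moment of TD(λ) Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Durmus et al. (2021) proved exponential stability of the random matrix products behind temporal difference (TD) learning with unbounded features, after truncating the eligibility trace. We ask what this truncation does to stability. Under their super-Lyapunov drift condition, it can be removed for the features they consider. For larger features, TD(λ) has a *critical moment* that does not improve as the step size decreases. Suppose the logarithm of the feature norm has stationary tail $\exp(-\beta y^2)$. Under regularity conditions, the critical moment is $p_\star=2\beta\log(1/\lambda\gamma)$. This holds for every λ if the features are nonnegative, and for almost every λ otherwise. Below $p_\star$ the product is exponentially stable, which yields finite-time error bounds without projection. Above $p_\star$ its $p$-th moment grows like $\exp\{p(p-p_\star)n^2/(4\beta)\}$. We also determine how far truncation moves this threshold.

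## 1. Introduction

Let $(X_k)_{k\in\mathbb N}$ be a Markov chain with kernel $\mathrm Q$ on a general state space $\mathsf X$. Given a reward $\mathrm R:\mathsf X\to\mathbb R$ and features $\psi:\mathsf X\to\mathbb R^d$, temporal difference learning is the linear stochastic approximation (LSA) recursion

$$
\theta_{k+1}=\theta_k+\alpha_k\varphi_k\{\mathrm R(X_k)-\Delta_k^\top\theta_k\},\qquad
\Delta_k=\psi(X_k)-\gamma\psi(X_{k+1}),\qquad
\varphi_k=\sum_{0\le s\le k,\ s<\tau}(\lambda\gamma)^s\psi(X_{k-s}).\tag{1}
$$

Here $\gamma\in(0,1)$, $\lambda\in(0,1]$, and the step sizes $\alpha_k\in(0,1]$ are non-increasing. The eligibility trace $\varphi_k$ is truncated at lag $\tau\in\{1,2,\dots,\infty\}$. The choice $\tau=1$ gives TD(0), and $\tau=\infty$ gives the TD(λ) algorithm of Sutton (1988).

Tsitsiklis and Van Roy (1997) proved almost sure convergence of TD(λ), allowing unbounded features under polynomial moment conditions. Most finite-time bounds require bounded features (Bhandari et al., 2018; Srikant and Ying, 2019; Samsonov et al., 2024; Lee and Orabona, 2026). Haque and Maguluri (2024) treat average-reward TD(λ) with unbounded features, but project the iterates onto a ball.

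Without projection, moment bounds depend on the products

$$
\Gamma_{m:n}=(\mathrm I-\alpha_{n-1}A_{n-1})\cdots(\mathrm I-\alpha_mA_m),\qquad A_k=\varphi_k\Delta_k^\top.\tag{2}
$$

We call them $(V,p)$-*exponentially stable* if there are $C,\mathsf a>0$ such that, whenever $\alpha_0$ is small enough,

$$
\mathbb E_x[\|\Gamma_{m:n}\|^p]\le CV(x)\exp\Big(-\mathsf a\sum_{k=m}^{n-1}\alpha_k\Big)\qquad\text{for all }x\in\mathsf X,\ m\le n.\tag{3}
$$

Durmus et al. (2021) obtained such bounds for every $p$ under a super-Lyapunov drift condition, with features growing like a small power of $\log V$. They need $\tau<\infty$, so that $A_k$ is a function of an irreducible chain. Truncation moves the TD fixed point by only $O((\lambda\gamma)^\tau)$, which makes it look like a technical device. This paper asks whether it is: *is TD(λ) stable whenever all of its truncations are?*

The answer is no, and it is governed by the tail exponent

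$$
\beta=\liminf_{y\to\infty}\ y^{-2}\log\frac1{\pi(\log\|\psi\|\ge y)}\in[0,\infty],\tag{4}
$$

where $\pi$ is the stationary law. Here is the heuristic. Put $u=\log(1/\lambda\gamma)$. One feature of size $e^y$ stays in the trace for about $y/u$ steps and makes each of them overshoot. Together these steps multiply the error by about $\prod_{s\le y/u}e^{y-us}\approx e^{y^2/(2u)}$, while the event has probability about $e^{-\beta y^2}$. A fixed step size contributes only a factor $e^{O(y)}$, so it cannot change this balance.

**Contributions and Organization.**

- We prove (3) with constants uniform in $\tau\le\infty$, for features as large as $\exp\sqrt{b^{-1}\log V}$ and for $p<2b\{u+2\tau^{-1}\log(1/\alpha_0)\}$, with any fixed margin (Theorem 1). In particular, truncation is unnecessary for the features of Durmus et al. (2021).
- We prove a matching converse (Theorem 2). For a class of chains that includes the Gaussian AR(1) process, this identifies the critical moment $p_\star=2\beta u$ of TD(λ) and the exact rate of explosion above it (Theorem 3).
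- We derive $O(\sqrt{\alpha_n})$ error bounds in $L^p$ (Theorem 4). Truncating at the lag where the bias bound equals $\sqrt\alpha$ multiplies the critical moment by five.

Section 2 states the stability results and proves Theorem 1. Section 3 treats the error of (1). The remaining proofs are in the appendices.

**Notations.** We write $\kappa=\lambda\gamma=e^{-u}$, $\mathcal F_k=\sigma(X_0,\dots,X_k)$ and $1/\infty=0$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_r$ is the norm of $L^r(\mathbb P_x)$. Constants $K$ may change from line to line. They may depend on the reward process, the features, $\lambda$ and the fixed exponents, but never on $\tau$, $x$, the time indices or the step sizes.

## 2. Main Results

The first two assumptions are those used for TD learning by Durmus et al. (2021).

**M1.** $\mathrm Q$ is irreducible and strongly aperiodic. There are $V:\mathsf X\to[e,\infty)$, $c>0$, $\delta\in(1/2,1]$ and $L_0$ such that, with $W=\log V$, the function $\mathrm QV$ is bounded on $\mathsf C_0=\{W\le L_0\}$ and
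$$\mathrm QV\le e^{-cW^\delta}V\quad\text{outside }\mathsf C_0 .$$
There is a probability measure $\nu$ such that, for each $L$, $\mathrm Q(x,\cdot)\ge\epsilon_L\nu$ on $\{W\le L\}$ for some $\epsilon_L>0$.

Since $W\ge1$, we may and do take $c\le1$ and $\delta<1$ in the proofs. By Douc et al. (2018, Theorem 15.2.4), there are a unique invariant law $\pi$ and $\rho\in(0,1)$ with

$$
\pi(V)<\infty,\qquad \mathrm Q^nV\le KV,\qquad |\mathrm Q^nf-\pi(f)|\le K\rho^nV\quad\text{whenever }|f|\le V.\tag{5}
$$

**M2.** $\pi(\psi\psi^\top)$ is positive definite.

**M3($b$).** $\|\psi\|\le K\exp\sqrt{W/b}$, where $b>0$.

The mean matrix is $A=\sum_{s<\tau}\kappa^s\,\mathbb E_\pi[\psi(X_0)\Delta_s^\top]$. For every $\tau$,

$$
z^\top Az\ge a\|z\|^2,\qquad a=(1-\gamma)\lambda_{\min}(\pi(\psi\psi^\top)).\tag{6}
$$

To recall why, let $r_s=\mathbb E_\pi[z^\top\psi(X_0)\psi(X_s)^\top z]\le r_0$. In $z^\top Az=\sum_{s<\tau}\kappa^s(r_s-\gamma r_{s+1})$, each $r_s$ with $s\ge1$ has a nonpositive coefficient. Replacing it by $r_0$ gives (6).

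The following consequence of our results shows that truncation matters even for the simplest chains.

**Example 1.** Let $X_{k+1}=\varrho X_k+\sigma\sqrt{1-\varrho^2}\,N_{k+1}$, with $|\varrho|<1$ and i.i.d. standard normal $N_k$. Take $\psi(x)=(1,e^x)$, so that the second feature is log-normal. For $b<1/(2\sigma^2)$ and $V(x)=\exp(1+bx^2)$,
$$\mathrm QV(x)=K\exp\Big(\frac{b\varrho^2x^2}{1-2b\sigma^2(1-\varrho^2)}\Big).$$
The coefficient of $x^2$ is less than $b$. Hence M1, M2 and M3($b$) hold, as does M4 below, with $\nu$ uniform on $[0,1]$. Also $\beta=1/(2\sigma^2)$.

By Theorem 1, every finite truncation is exponentially stable for every $p$. By Theorems 1 and 2, TD(λ) itself is stable in $L^p$ if $\lambda\gamma<e^{-p\sigma^2}$. If $\lambda\gamma>e^{-p\sigma^2}$, it is unstable for every constant or polynomially decreasing step size. For instance, mean-square stability fails when $\sigma=0.3$, $\gamma=0.99$ and $\lambda=0.9$, whatever the value of $\varrho$.

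**Theorem 1.** *Assume M1, M2 and M3($b$), and let $0<p<q<\infty$. There are $\alpha_\infty>0$ and $C<\infty$, independent of $\tau$, with the following property. If $\alpha_0\le\alpha_\infty$ and*

$$
q\le 2b\Big\{\log\frac1{\lambda\gamma}+\frac2\tau\log\frac1{\alpha_0}\Big\},\tag{7}
$$

*then for all $x\in\mathsf X$ and $m\le n$,*

$$
\mathbb E_x[\|\Gamma_{m:n}\|^p]\le CV(x)\exp\Big(-\frac{pa}2\sum_{k=m}^{n-1}\alpha_k\Big).\tag{8}
$$

For finite $\tau$, condition (7) holds as soon as $\alpha_0$ is small. For $\tau=\infty$ it restricts the moment to $p<2bu$. Features bounded by a power of $W$ satisfy M3($b$) for every $b$. For these, (8) holds for all $p$ and all $\tau\le\infty$.

The converse needs no growth condition. It needs the features to be nondegenerate under $\nu$.

**M4.** There is no $z\ne0$ such that $\psi^\top z=0$ $\nu$-almost everywhere.

**Theorem 2.** *Assume M1 and M4, and fix $\gamma$. There is a Lebesgue-null set $\mathsf N\subset(0,1]$, empty if $\psi$ has nonnegative coordinates, such that the following holds for $\lambda\notin\mathsf N$ and $\beta<b<\infty$.*

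*(a) Let $\tau=\infty$, $p>2bu$ and $\log(1/\alpha_n)=o(n)$. Then*

$$
\limsup_{n\to\infty}\ n^{-2}\log\max_{m\le n}\mathbb E_\pi[\|\Gamma_{m:n}\|^p]\ge\frac{p(p-2bu)}{4b}.\tag{9}
$$

*For almost every $\vartheta\in(0,1]$, the step sizes $(\vartheta\alpha_k)$ satisfy (9) with $m=0$.*

*(b) Suppose the lower limit in (4) is a limit. For each finite $\tau$, use a constant step size $\alpha^{(\tau)}$, where $\tau^{-1}\log(1/\alpha^{(\tau)})\to\chi<\infty$. If $p>2b(u+2\chi)$, then*

$$
\liminf_{\tau\to\infty}\ \tau^{-2}\log\max_{m\le\tau}\mathbb E_\pi[\|\Gamma_{m:\tau}\|^p]\ge\frac{p\{p-2b(u+2\chi)\}}{4b}.\tag{10}
$$

Two runs of (1) on the same trajectory differ by $\Gamma_{0:n}(\theta_0-\theta_0')$. So when (9) holds with $m=0$, the moments $\mathbb E_\pi[\|\theta_n\|^p]$ are unbounded for every $\theta_0$ outside a proper affine subspace. Features with a power-law tail have $\beta=0$, and then this applies to every $p>0$.

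Theorem 1 involves the drift function, whereas Theorem 2 involves the stationary tail. A bound on the transition density closes the gap.

**Theorem 3.** *Assume M1, M4, M3($b_0$) for some $b_0>0$, and $\mathrm Q(x,\cdot)\le KV(x)^K\pi$ for all $x$. For every $b\in(0,\beta)$, there is a function $\widetilde V$ for which M1 and M3($b$) hold. Consequently, for $\tau=\infty$ and*
$$p_\star=2\beta\log(1/\lambda\gamma),$$
*the following statements hold.*

*(a) If $0<p<p_\star$, the products are $(\widetilde V,p)$-exponentially stable for some $\widetilde V$ with $\pi(\widetilde V)<\infty$.*

*(b) If $p>p_\star$, $\lambda\notin\mathsf N$ and $\log(1/\alpha_n)=o(n)$, then*

$$
\limsup_{n\to\infty}\ n^{-2}\log\max_{m\le n}\mathbb E_\pi[\|\Gamma_{m:n}\|^p]=\frac{p(p-p_\star)}{4\beta}.\tag{11}
$$

Thus $p_\star$ depends on the chain and the features only through the stationary tail of $\|\psi\|$. When (4) is a limit, Theorem 2(b) shows that the coefficient of $\tau^{-1}\log(1/\alpha_0)$ in (7) is also exact.

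The closest positive results are those of Durmus et al. (2021) and Borkar et al. (2021). Both require the coefficients of the recursion to grow at most logarithmically in the drift function. Both also need an irreducible driving chain, which $(X_k,\varphi_k)$ need not be when $\tau=\infty$.

The examples of divergence in those two papers use chains that violate the super-Lyapunov condition. In Example 1 that condition holds, and the instability comes from the memory of the algorithm. It also differs from the heavy tails of LSA and stochastic gradient descent (Srikant and Ying, 2019; Gürbüzbalaban et al., 2021), where reducing the step size restores any given moment. Zhang and Whiteson (2022) truncate off-policy traces to control their variance. In Example 1, all moments of the untruncated trace are bounded.

### 2.1 Proof of Theorem 1

Set $U=\exp\sqrt{W/b}$ and $\bar U_k=\sum_{s=0}^k\kappa^sU(X_{k-s})$, so that $1\le\bar U_k\le\bar U_{k+1}/\kappa$. We use the Poisson equation method (Benveniste et al., 1990). Lemma 2 in Appendix A gives adapted matrices $\hat A_k$ and martingale differences $M_{k+1}$ with

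$$
\begin{gathered}
A_k=A+M_{k+1}+\hat A_k-\hat A_{k+1},\qquad \mathbb E[\|M_{k+1}\|^2\mid\mathcal F_k]\le K\bar U_k^6,\\
\|A_k\|+\|M_{k+1}\|+\|\hat A_k\|+\|\hat A_{k+1}\|\le K\bar U_{k+1}^3.
\end{gathered}\tag{12}
$$

Fix $m<n$ and $r\in(p,q)$. Choose $\eta\in(0,1/12]$ with $2\eta<u$ and $(1-\eta^2)(1-2\eta)(1-2\eta/u)\,q\ge r$. Put
$$\ell_k=\log(1/\alpha_k),\qquad v=u-2\eta,\qquad l=(1-2\eta)\ell_0.$$
By (7), $2b(1-\eta^2)(v+2l/\tau)\ge r$.

**Step 1: Separating calm steps from bursts.** Define thresholds and excesses by
$$
t_j=\begin{cases}\eta(\ell_m+m-j),&j\le m,\\ \eta\,\ell_{j-1},&j>m,\end{cases}\qquad D_j=(W(X_j)-bt_j^2)_+,\qquad Y_j=\sqrt{D_j/b}.
$$
Then $U(X_j)\le e^{t_j+Y_j}$. Also $t_j\le\eta(\ell_k+k+1-j)$ for $k\ge m$ and $j\le k+1$. Summing a geometric series gives, for $k\ge m$,

$$
\bar U_{k+1}\le K\alpha_k^{-\eta}\exp\max_{0\le s\le k+1}(Y_{k+1-s}-vs).\tag{13}
$$

The same estimate applied to $\varphi_k$, together with $\|\Delta_k\|\le K\alpha_k^{-\eta}e^{Y_k+Y_{k+1}}$, gives

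$$
\log(1+\alpha_k\|A_k\|)\le K+Y_k+Y_{k+1}+h_k,\qquad h_k=\max_{0\le s\le k,\ s<\tau}(Y_{k-s}-vs-l)_+.\tag{14}
$$

Call a step $k\in[m,n)$ *calm* if $Y_{k+1-s}\le1+vs$ for all $0\le s\le k+1$. Each index $j$ violates this condition for at most $(1+1/v)Y_j$ steps. So at most $K\sum_{j=0}^nY_j$ steps are not calm. On a calm step, (13) gives $\max(\bar U_k,\bar U_{k+1})\le K_0\alpha_k^{-\eta}$ for a fixed $K_0$. The matrices in (12) are then bounded by $K\alpha_k^{-1/4}$.

Fix a unit vector $z$. Let $z_k=\Gamma_{m:k}z$ and $\bar z_k=z_k/\|z_k\|$, with $\bar z_k=z$ if $z_k=0$. Set
$$g_k=\bar z_k^\top\hat A_k\bar z_k,\qquad \mu_k=-\alpha_k\bar z_k^\top M_{k+1}\bar z_k.$$
To bound $\|z_n\|$ we may suppose $z_n\neq0$. We use $\log(1+t)\le t$, the bound $\|\bar z_{k+1}-\bar z_k\|\le2\alpha_k\|A_k\|$, and (6) and (12). On a calm step they give
$$
\log\frac{\|z_{k+1}\|}{\|z_k\|}\le-\alpha_k\bar z_k^\top A_k\bar z_k+\tfrac12\alpha_k^2\|A_k\|^2\le-a\alpha_k+\mu_k+\alpha_k(g_{k+1}-g_k)+K\alpha_k^{3/2}.
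$$
Over any run of consecutive calm steps, summation by parts bounds $\sum\alpha_k(g_{k+1}-g_k)$ by $K$. This is because $\sum_k(\alpha_k-\alpha_{k+1})\alpha_k^{-1/4}\le\int_0^1t^{-1/4}\,\mathrm dt$. The number of maximal runs exceeds the number of non-calm steps by at most one.

Let $\xi_k$ be $\mu_k$ clipped to $[-1,1]$ and multiplied by $\mathbb 1\{\bar U_k\le K_0\alpha_k^{-\eta}\}$. If $\alpha_\infty$ is small, then $\xi_k=\mu_k$ on calm steps. Using (14) and $|\xi_k|\le1$ on the other steps, we obtain

$$
\log\|z_n\|\le K-\sum_{k=m}^{n-1}(a\alpha_k-K\alpha_k^{3/2})+\sum_{k=m}^{n-1}\xi_k+K\sum_{j=0}^nY_j+\sum_{k=0}^{n}h_k.\tag{15}
$$

**Step 2: Bounding the bursts.** The last sum in (15) determines the critical moment. The following deterministic inequality charges it to the upward movements of the chain. It is proved in Appendix A.

**Lemma 1.** *Let $Y_0,\dots,Y_n\ge0$, $Y_{-1}=0$, $v>0$, $l\ge0$ and $\eta\in(0,1)$. With $h_k$ as in (14),*
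$$
\sum_{k=0}^nh_k\le\frac1\eta\sum_{j=0}^nY_j+\frac{1}{2(1-\eta^2)(v+2l/\tau)}\sum_{j=0}^n(Y_j^2-Y_{j-1}^2)_+.
$$

By the choice of $\eta$, and with $D_{-1}=0$, this yields

$$
\sum_{k=0}^nh_k\le K\sum_{j=0}^nY_j+\frac Tr,\qquad T=\sum_{j=0}^n(D_j-D_{j-1})_+.\tag{16}
$$

Our thresholds satisfy $t_{j+1}\ge t_j-1$ and $t_j\ge\eta\ell_0$. Since $2\delta>1$, a small $\alpha_\infty$ ensures $\exp\{-c(bt_j^2)^\delta/6\}\le e^{-2t_j/\eta}$. The right-hand side equals $\alpha_m^2e^{-2(m-j)}$ for $j\le m$ and $\alpha_{j-1}^2$ for $j>m$. For any fixed $\Lambda$ and small enough $\alpha_\infty$, Lemma 3 in Appendix A therefore gives

$$
\max\Big(\mathbb E_x[e^T],\ \mathbb E_x\big[e^{\Lambda\sum_{j=0}^nY_j}\big]\Big)\le KV(x)\exp\Big(\sum_{k=m}^{n-1}\alpha_k^2\Big).\tag{17}
$$

**Step 3: Combining the estimates.** If $\tilde t$ is $t$ clipped to $[-1,1]$, then $e^{\Lambda\tilde t}\le1+\Lambda t+K_\Lambda t^2$ for all real $t$. By (12),
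$$\mathbb E[e^{\Lambda\xi_k}\mid\mathcal F_k]\le\exp(K_\Lambda\alpha_k^{3/2}).$$
Insert (16) into (15). Apply Hölder's inequality with exponent $r/p$ for the factor $e^{pT/r}$, and with exponent $2r/(r-p)$ for each of the other two random factors. Then (17) gives
$$
\mathbb E_x[\|z_n\|^p]\le KV(x)\exp\Big(-\sum_{k=m}^{n-1}(pa\alpha_k-K\alpha_k^{3/2})\Big).
$$
Reduce $\alpha_\infty$ so that $K\sqrt{\alpha_\infty}\le pa/2$. Letting $z$ range over an orthonormal basis proves (8). ∎

## 3. Application to the Error of TD Learning

The fixed point of (1) is $\theta^\star_\tau=A^{-1}\sum_{s<\tau}\kappa^s\,\mathbb E_\pi[\psi(X_0)\mathrm R(X_s)]$.

**Theorem 4.** *Assume M1, M2 and M3($b$). Let $p\ge1$ and $q,r\in(0,\infty)$ satisfy $1/q+2/r<1/p$, and suppose $|\mathrm R|\le KV^{1/(2r)}$. There are $\alpha_\infty>0$ and $C<\infty$, independent of $\tau$, with the following property. If $\alpha_0\le\alpha_\infty$, (7) holds and $\alpha_k/\alpha_{k+1}\le1+a\alpha_{k+1}/2$ for all $k$, then for all $x$, $n$ and $\theta_0\in\mathbb R^d$,*

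$$
\mathbb E_x^{1/p}[\|\theta_n-\theta^\star_\tau\|^p]\le CV(x)^{1/p}\Big\{e^{-(a/2)\sum_{k<n}\alpha_k}\|\theta_0-\theta^\star_\tau\|+\sqrt{\alpha_n}\Big\}.\tag{18}
$$

*Moreover, $\|\theta^\star_\tau-\theta^\star_\infty\|\le C\kappa^\tau$.*

*Proof.* By (6), $\|A^{-1}\|\le1/a$. Hence $\theta_\tau^\star$ is bounded uniformly in $\tau$. The last claim follows by comparing the series that define $\theta_\tau^\star$ and $\theta_\infty^\star$.

Let $\varepsilon_k=\varphi_k\{\mathrm R(X_k)-\Delta_k^\top\theta_\tau^\star\}$. Let $G_{m:n}$ be the product (2) with $A$ in place of every $A_k$. We use the decomposition of Aguech et al. (2000) and Durmus et al. (2021):
$$
\theta_n-\theta^\star_\tau=\Gamma_{0:n}(\theta_0-\theta^\star_\tau)+J_n+H_n,
$$
$$
J_n=\sum_{k<n}\alpha_kG_{k+1:n}\varepsilon_k,\qquad H_n=-\sum_{k<n}\alpha_k\Gamma_{k+1:n}(A_k-A)J_k.
$$
Theorem 1 bounds the first term.

*The term $J_n$.* Put $f_s(x)=\psi(x)\,\mathbb E_x[\mathrm R(X_s)-\Delta_s^\top\theta_\tau^\star]$. Then $\|f_s\|\le KV^{1/r}$ and $\sum_{s<\tau}\kappa^s\pi(f_s)=0$. By (5) and Hölder's inequality, $\|\mathrm Q^jf_s-\pi(f_s)\|\le K\rho^{j/r}V^{1/r}$. Splitting the trace $\varphi_{k+i}$ at time $k$ gives
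$$
\|\mathbb E[\varepsilon_{k+i}\mid\mathcal F_k]\|\le K\sum_{s\le i}\kappa^s\rho^{(i-s)/r}V(X_k)^{1/r}+K\kappa^i\bar U_kV(X_k)^{1/(2r)}.
$$
Every power of $U$ is bounded by a multiple of $V$. Hence, for some $\rho_1<1$,
$$\|\varepsilon_k\|_r+\|A_k-A\|_r\le KV(x)^{1/r},\qquad \|\mathbb E[\varepsilon_{k+i}\mid\mathcal F_k]\|_r\le K\rho_1^iV(x)^{1/r}.$$
Now write
$$\varepsilon_k=\mathbb E_x[\varepsilon_k]+\sum_{i=0}^k\big(\mathbb E[\varepsilon_k\mid\mathcal F_{k+1-i}]-\mathbb E[\varepsilon_k\mid\mathcal F_{k-i}]\big).$$
For each $i$, the summands are martingale differences in $k$. Apply Burkholder's inequality for each $i$, and the Cauchy–Schwarz inequality to the means. This gives
$$\|J_n\|_r\le KV(x)^{1/r}\Big(\sum_{k<n}\alpha_k^2\|G_{k+1:n}\|^2\Big)^{1/2}.$$
Let $S_k=\sum_{j=k}^{n-1}\alpha_j$. By (6), $\|G_{k+1:n}\|\le Ke^{-aS_k/2}$ for small $\alpha_\infty$. The condition on the step sizes gives $\alpha_k\le\alpha_ne^{aS_k/2}$. Since $\sum_{k<n}\alpha_ke^{-aS_k/4}\le4/a$, we get $\|J_n\|_r\le KV(x)^{1/r}\sqrt{\alpha_n}$.

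*The term $H_n$.* Define $p'<q$ by $1/p'+2/r=1/p$. Hölder's inequality and Theorem 1 at order $p'$ give
$$\|H_n\|_p\le KV(x)^{1/p}\sum_{k<n}\alpha_k^{3/2}e^{-aS_k/2}\le KV(x)^{1/p}\sqrt{\alpha_n}.\qquad∎$$

### 3.1 Choosing the Truncation Lag

Work under the assumptions of Theorem 3, with $\log(1+|\mathrm R|)\le K\sqrt W$. Use a constant step size $\alpha$ and the lag
$$\tau=\Big\lceil\frac{\log(1/\alpha)}{2u}\Big\rceil.$$
Then $\kappa^\tau\le\sqrt\alpha$, and the right-hand side of (7) tends to $10bu$ as $\alpha\to0$. Take $b$ close to $\beta$ and apply Theorem 4 with $\widetilde V$. As $\alpha\to0$,
$$
\limsup_{n\to\infty}\mathbb E_\pi^{1/p}[\|\theta_n-\theta^\star_\infty\|^p]=O(\sqrt\alpha)\qquad\text{for all }1\le p<5p_\star.
$$
The truncated algorithm thus estimates the *untruncated* fixed point at the usual rate, in a range of moments where TD(λ) itself explodes. Under the conditions of Theorem 2(b), applied with $\chi=2u$, the products with this lag are not uniformly bounded in $L^p$ for $p>5p_\star$.

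**Conclusions.** Truncating the trace is unnecessary when the logarithm of the features is negligible compared with $\sqrt{\log V}$. At that scale, TD(λ) acquires the critical moment $2\beta\log(1/\lambda\gamma)$, and truncation raises the threshold by $4\beta\tau^{-1}\log(1/\alpha)$. The explosion comes from rare trajectories and is compatible with almost sure convergence. We have not decided the case $p=p_\star$, or the exceptional values of λ for signed features. For finite $\tau$, our converse shows that the stability constant explodes; it does not assert exponential growth in $n$.

## Appendix A. Lemmas for Theorem 1

**Proof of Lemma 1.** For $Y_j>0$, let $I_j\subset[0,n]$ be the maximal integer interval containing $j$ on which $Y>\eta Y_j$. Call $j$ a *peak* if it is the first maximizer of $Y$ on $I_j$.

Distinct peaks have disjoint intervals. Indeed, suppose that $j,j'$ are peaks, $Y_j\le Y_{j'}$ and $I_j\cap I_{j'}\neq\emptyset$. Then $I_{j'}\subset I_j$, which forces $Y_j=Y_{j'}$, then $I_j=I_{j'}$, and so $j=j'$. The value of $Y$ just to the left of $I_j$ is at most $\eta Y_j$. Therefore
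$$(1-\eta^2)\sum_{j\text{ peak}}Y_j^2\le\sum_{j=0}^n(Y_j^2-Y_{j-1}^2)_+.$$

For $y>0$, let $N(y)=\#\{1\le s<\tau:l+vs<y\}$. Let $B(y)$ be the union of the integer intervals $[j,j+N(y)]$ over all $j$ with $Y_j>y$. Since
$$(Y_{k-s}-vs-l)_+=\int_0^\infty\mathbb 1\{l+vs<y<Y_{k-s}\}\,\mathrm dy,$$
we have $\sum_kh_k\le\int_0^\infty\#B(y)\,\mathrm dy$.

Split $\{j:Y_j>\eta y\}$ into maximal intervals. Only those on which $Y$ exceeds $y$ somewhere contribute to $B(y)$, and each contributes at most its length plus $N(y)$. The first maximizer of such an interval is a peak. Hence
$$\#B(y)\le\#\{j:Y_j>\eta y\}+N(y)\,\#\{j\text{ peak}:Y_j>y\}.$$
Integrating in $y$ gives
$$\sum_kh_k\le\frac1\eta\sum_jY_j+\sum_{j\text{ peak}}\ \sum_{1\le s<\tau}(Y_j-l-vs)_+.$$
The inner sum is at most
$$
\int_0^\tau(Y_j-l-vs)_+\,\mathrm ds=\sup_{0\le t<\tau}\Big(tY_j-lt-\frac{vt^2}2\Big)\le\frac{Y_j^2}{2(v+2l/\tau)},
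$$
where we used $lt\ge lt^2/\tau$. Combining this with the bound on the sum over peaks completes the proof. ∎

**Lemma 2.** *Under M1 and M3($b$), the decomposition (12) holds.*

*Proof.* For fixed $r\geq1$,
$$U(X_n)^r\le U(X_0)^r\exp\Big(r\sqrt{(W(X_n)-W(X_0))_+/b}\Big)\le KU(X_0)^r\Big(1+\frac{V(X_n)}{V(X_0)}\Big).$$
By (5), $\mathrm Q^nU^r\le KU^r$ for all $n$.

Put $F_s(x)=\psi(x)\mathbb E_x[\Delta_s]^\top$. Then $\|F_s\|\le KU^2\le KV$ and $A=\sum_{s<\tau}\kappa^s\pi(F_s)$. Using (5) again,
$$\sum_{j\ge0}\|\mathrm Q^jF_s-\pi(F_s)\|\le K\sum_{j\ge0}\min(U^2,\rho^jV)\le KWU^2\le KU^3.$$
Separating the lags $s\le i$ and $s>i$ in $\varphi_{k+i}$ gives
$$\|\mathbb E[A_{k+i}\mid\mathcal F_k]-A\|\le\sum_{s\le i}\kappa^s\|\mathrm Q^{i-s}F_s(X_k)-\pi(F_s)\|+K\kappa^i\bar U_k^2.$$
So $\hat A_k=\sum_{i\ge0}(\mathbb E[A_{k+i}\mid\mathcal F_k]-A)$ converges absolutely, and $\|\hat A_k\|\le K\bar U_k^3$. By the tower property, $M_{k+1}=A_k-A+\hat A_{k+1}-\hat A_k$ has conditional mean zero. The bounds in (12) follow from $\bar U_{k+1}=\kappa\bar U_k+U(X_{k+1})$ and $\mathrm QU^6\le KU^6$. ∎

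The next lemma adapts the supermartingale argument of Durmus et al. (2021) to excesses over a moving threshold.

**Lemma 3.** *Assume M1 and let $b,\Lambda>0$. There is $t_\star$ with the following property. Suppose $t_j\ge t_\star$ and $t_{j+1}\ge t_j-1$ for all $j$. With $w_j=bt_j^2$ and $D_j,Y_j,T$ as in Section 2.1,*
$$\max\Big(\mathbb E_x[e^T],\ \mathbb E_x\big[e^{\Lambda\sum_{j=0}^nY_j}\big]\Big)\le V(x)\prod_{j<n}\big(1+e^{-cw_j^\delta/6}\big).$$

*Proof.* The function $w-cw^\delta$ increases to infinity on $[1,\infty)$. By M1, there is therefore $w_\star$ such that

$$
\mathrm QV(x)\le\exp(w-cw^\delta)\qquad\text{whenever }w\ge\max(W(x),w_\star).\tag{19}
$$

Since $\delta>1/2$, a large $t_\star$ ensures $w_j\ge2w_\star$ and
$$w_{j+1}\ge w_j-2\sqrt{bw_j}\ge w_j-cw_j^\delta/3.$$
Apply (19) with $w=w_j+D_j$. This gives
$$
\mathbb E[e^{(D_{j+1}-D_j)_+}\mid\mathcal F_j]\le1+e^{-w_{j+1}-D_j}\,\mathrm QV(X_j)\le1+e^{-2cw_j^\delta/3}.
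$$
As $e^{D_0}\le V(x)$, the first bound follows by iteration.

For the second, let $D_j'=(W(X_j)-w_j/2)_+$ and $w=w_j/2+D_j'$. If $Y_j>0$, then $w=W(X_j)>w_j$, $D'_j\ge w/2$ and $Y_j\le\sqrt{w/b}$. Hence, for large $t_\star$, we always have $\Lambda Y_j\le\min(D_j',cw^\delta/3)$. Using (19) and $w_j^\delta\le2w^\delta$,
$$
\mathbb E[e^{D'_{j+1}}\mid\mathcal F_j]\le1+e^{D_j'-2cw^\delta/3}\le e^{D_j'-\Lambda Y_j}\big(1+e^{-cw_j^\delta/6}\big).
$$
Iterate this inequality, then use $\Lambda Y_n\le D_n'$ and $e^{D_0'}\le V(x)$. ∎

## Appendix B. Proof of Theorem 2

We start from one large feature and let the chain return to a fixed set before the trace has decayed. We then make every step expand.

**Step 1: An expanding set.** By M4, there is $L$ such that $\int_{\mathsf C}\psi\psi^\top\mathrm d\nu$ is positive definite for $\mathsf C=\{W\le L,\|\psi\|\le L\}$. Let $\mu$ be the image of $\nu|_{\mathsf C}$ under $\psi$. Its support $\mathsf S$ is compact and spans $\mathbb R^d$. Put $\mathsf D=\mathsf C\cap\psi^{-1}(\mathsf S)$, so that $\nu(\mathsf D)=\nu(\mathsf C)>0$.

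For $f\in\mathsf S$ and a unit vector $z$, the integral $\int\{(f-\gamma f')^\top z\}^2\mu(\mathrm df')$ is positive. Otherwise $f^\top z=\gamma f'^\top z$ for all $f'\in\mathsf S$. Taking $f'=f$ would give $f^\top z=0$, and then $z\perp\mathsf S$.

By compactness, the integral is bounded below uniformly in $(f,z)$. Its integrand is bounded. The minorization in M1 therefore gives $c_1>0$ such that, for all $x\in\mathsf D$ and $z\in\mathbb R^d$,

$$
\mathbb P_x\big(X_1\in\mathsf D,\ |\Delta_0^\top z|\ge c_1\|z\|\big)\ge c_1.\tag{20}
$$

**Step 2: A fast return.** Outside $\mathsf C_0$, Jensen's inequality gives
$$\mathrm QW^{1-\delta}\le(W-cW^\delta)^{1-\delta}\le W^{1-\delta}-c(1-\delta).$$
The hitting time of $\mathsf C_0$ from $x$ thus has mean at most $KW(x)^{1-\delta}$. Since $\delta>1/2$, we can choose $\omega>2$ and $\zeta$ with $\omega(1-\delta)<\zeta<1$. For an integer $y\geq1$, set $m=\lceil y^\zeta\rceil$.

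Suppose $W(x)\le y^\omega$ and $y$ is large. With probability at least $1/2$, the chain enters $\mathsf C_0$ before time $m$. By (5), once it has entered, it lies in a fixed sublevel set of $W$ at any given later time with probability at least $1/2$. One minorization step then gives $\mathrm Q^m(x,\mathsf D)\ge c_2>0$. Hence the event $\Omega_y=\{\log\|\psi(X_0)\|\ge y,\ X_m\in\mathsf D\}$ satisfies
$$\mathbb P_\pi(\Omega_y)\ge c_2\big\{\pi(\log\|\psi\|\ge y)-\pi(V)e^{-y^\omega}\big\}.$$

**Step 3: Excluding cancellation in the trace.** We use the inequality of Pólya (1928): for a real monic polynomial $P$ of degree $m$ and $h>0$, the set $\{t\in\mathbb R:|P(t)|\le h^m\}$ has Lebesgue measure at most $4h$.

For $\tau>m$, we have $\varphi_m=\sum_{s=0}^m\kappa^s\psi(X_{m-s})$. Thus $\psi(X_0)^\top\varphi_m/\|\psi(X_0)\|^2$ is monic of degree $m$ in $\kappa$. Let
$$\Omega_y'=\Omega_y\cap\{\|\varphi_m\|\ge e^yy^{-2m}\}.$$
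The event $\Omega_y$ does not depend on $\kappa$. By Pólya's inequality and Fubini's theorem, the set of $\kappa$ with $\mathbb P_\pi(\Omega'_y)<\mathbb P_\pi(\Omega_y)/2$ has measure at most $8y^{-2}$.

By the Borel–Cantelli lemma, for $\lambda$ outside a null set $\mathsf N$ this happens for only finitely many $y$. If $\psi$ has nonnegative coordinates, then $\|\varphi_m\|\ge\kappa^m\|\psi(X_0)\|$, and we can take $\mathsf N=\emptyset$. Consequently, for $\lambda\notin\mathsf N$ and large $y$,

$$
\pi(\log\|\psi\|\ge y)\ge e^{-by^2}\quad\Longrightarrow\quad\mathbb P_\pi(\Omega_y')\ge\tfrac14c_2\,e^{-by^2}.\tag{21}
$$

**Step 4: Growth.** Suppose that $m<n\le\tau$, that $\alpha_k\ge e^{-\ell}$ for $k<n$, and that $un+\ell\le(1-\eta)y$ for some fixed $\eta>0$. Work on $\Omega_y'$ and let $m\le k<n$. If $X_m,\dots,X_k\in\mathsf D$, then
$$\|\varphi_k\|\ge e^{y-uk}y^{-2m}-L/(1-\kappa).$$
Let $z_m$ be $\mathcal F_m$-measurable and put $z_k=\Gamma_{m:k}z_m$. If also $|\Delta_k^\top z_k|\ge c_1\|z_k\|$, then
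$$\|z_{k+1}\|\ge(c_1\alpha_k\|\varphi_k\|-1)\|z_k\|\ge e^{y-\ell-uk-o(y)}\|z_k\|.$$
Here we used $m\log y=o(y)$ and $y-\ell-uk\ge\eta y$; the error is uniform in $k$.

By (20), these conditions hold for all $m\le k<n$ with conditional probability at least $c_1^{\,n}$. Since $n=O(y)$ and $m=o(y)$, we obtain on $\Omega_y'$

$$
\mathbb E[\|\Gamma_{m:n}z_m\|^p\mid\mathcal F_m]\ge\|z_m\|^p\exp\{pn(y-\ell-un/2)-o(y^2)\}.\tag{22}
$$

**Step 5: Choice of parameters.** For (a), the premise of (21) holds for infinitely many integers $y$, because $b>\beta$. Take $n=\lfloor2by/p\rfloor$ and $\ell=\log(1/\alpha_n)=o(n)$. Step 4 applies because $2bu<p$. Combining (21) and (22), with $z_m$ a fixed unit vector, gives
$$
\log\mathbb E_\pi[\|\Gamma_{m:n}\|^p]\ge-by^2+pny-\frac{pun^2}2-o(n^2)=\frac{p(p-2bu)}{4b}\,n^2-o(n^2).
$$
This proves (9).

Now use the step sizes $\vartheta\alpha_k$ and fix a unit vector $z$. The quantity $\vartheta^{-m}z^\top\Gamma_{0:m}z$ is monic of degree $m$ in $1/\vartheta$. Repeat Step 3 in this variable. For almost every $\vartheta$ and all large $y$, we get
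$$\|\Gamma_{0:m}z\|\ge(\vartheta y^{-2})^m=e^{-o(y)}$$
on a subset of $\Omega_y'$ with at least half its probability. Taking $z_m=\Gamma_{0:m}z$ in (22) gives the same lower bound for $\Gamma_{0:n}$.

For (b), the premise of (21) holds for all large $y$. Take $n=\tau$, $y=\lceil p\tau/(2b)\rceil$ and $\ell=\log(1/\alpha^{(\tau)})=(\chi+o(1))\tau$. Step 4 applies because $2b(u+\chi)<p$. The same computation, with the additional term $-p\chi\tau^2$, gives (10). ∎

## Appendix C. Proof of Theorem 3

**Construction of $\widetilde V$.** Choose $b<b'<\beta$. Put $\eta=1-b/b'$ and $g=\exp(b'\log_+^2\|\psi\|)$. By (4), $\pi(g)<\infty$. We have $\mathrm Q^kg\le KV^K$ uniformly in $k\ge0$. For $k=0$ this follows from M3($b_0$). For $k\ge1$ it follows from the density bound and the invariance of $\pi$.

Let $\varsigma=\min\{k\ge0:X_k\in\mathsf C_0\}$, and define
$$
Z_k=\mathbb 1\{k\le\varsigma\}\,V(X_k)\exp\Big(\frac c2\sum_{j<k}W^\delta(X_j)\Big),\qquad
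\widetilde V(x)=e\sum_{k\ge0}\mathbb E_x\big[g(X_k)^{1-\eta}Z_k^{\eta}\big].
$$
By M1, $\mathbb E_x[Z_k]\le e^{-ck/2}V(x)$. Hölder's inequality gives
$$
\widetilde V\le e\sum_{k\ge0}e^{-\eta ck/2}(\mathrm Q^kg)^{1-\eta}V^\eta,\qquad
\mathrm Q\widetilde V\le e\sum_{k\ge0}e^{-\eta ck/2}(\mathrm Q^{k+1}g)^{1-\eta}(\mathrm QV)^\eta.
$$
Both functions are therefore at most $KV^K$. The term $k=0$ gives $\widetilde V\ge e\,g^{1-\eta}V^\eta$. So $\widetilde W=\log\widetilde V$ satisfies
$$\eta W\le\widetilde W\le KW,\qquad b\log_+^2\|\psi\|\le\widetilde W.$$
The last inequality is M3($b$).

Outside $\mathsf C_0$, the Markov property gives $\mathrm Q\widetilde V\le e^{-\eta cW^\delta/2}\widetilde V$. Since $W$ and $\widetilde W$ are comparable and $\mathrm Q\widetilde V$ is bounded on their sublevel sets, M1 holds for $\widetilde V$. In particular, $\pi(\widetilde V)<\infty$.

**Proof of (a).** The minorization gives $\nu\ll\pi$, so M4 implies M2. Choose $b<\beta$ with $p<2bu$. Apply Theorem 1 with $\widetilde V$ and $q=2bu$.

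**Proof of (b).** Here $0<b_0\le\beta<\infty$. The lower bound in (11) follows from Theorem 2(a) by letting $b\downarrow\beta$.

For the upper bound, choose $b<\beta$ and $\chi>(p-2bu)/(4b)$. Put $q=2b(u+2\chi)>p$. The matrices $A_0,\dots,A_{n-1}$ are the same for $\tau=\infty$ and for $\tau=n$. For $\tau=n$ and the auxiliary constant step size $\alpha'=e^{-\chi n}$, condition (7) holds with equality.

For large $n$, we can therefore apply (14), (16) and (17) with $\widetilde V$ and $m=0$. Hölder's inequality yields
$$\mathbb E_\pi\Big[\prod_{k<n}(1+\alpha'\|A_k\|)^p\Big]\le e^{Kn}.$$
Since $\alpha_k\le1$, we have $\|\mathrm I-\alpha_kA_k\|\le e^{\chi n}(1+\alpha'\|A_k\|)$. Hence
$$\max_{m\le n}\mathbb E_\pi[\|\Gamma_{m:n}\|^p]\le\exp(p\chi n^2+Kn).$$
The left-hand side of (11) is thus at most $p\chi$. Letting $\chi\downarrow(p-2bu)/(4b)$ and then $b\uparrow\beta$ completes the proof. ∎
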